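# Online Bidding with a Strict Return on Spend Constraint: Matching the Clairvoyant That Cannot Borrow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-bidding in repeated second-price auctions is studied when the input is i.i.d. with unknown law and the return-on-spend constraint (ROSC) must hold exactly, in expectation, for every law. Linear regret is known to be unavoidable against a benchmark that may spend surplus before earning it. It is shown that this borrowing is the only obstruction. The comparison is with the *debt-free clairvoyant*, who sees all values and prices in advance but whose payments never run ahead of its value. If prices are announced after each auction, an online algorithm satisfies the ROSC and earns exactly the expected value of this clairvoyant, for every law and every horizon. If the price is seen only on winning, an online algorithm satisfies the ROSC and has regret $O(\log^6T)$, with an absolute constant. No Slater, smoothness or non-degeneracy condition is used. In contrast, every algorithm that enforces the constraint on each sample path has worst-case regret $\Omega(T)$ against the same clairvoyant, even if it knows the law.

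## 1. Introduction

An auto-bidder buys ad slots on behalf of an advertiser. In each slot it learns what the slot is worth, and it must bid before it learns the price. It wants as much value as possible, subject to the return-on-spend constraint (ROSC): expected payments may not exceed expected value. Slots priced below their value create a surplus, which pays for slots priced above their value. The budget is thus random, and it arrives over time.

Vaze and Sinha [1] asked what can be achieved when no violation of the ROSC is tolerated. Their answer is that worst-case regret is linear. Their benchmark, however, can spend surplus that it has not yet earned and may never earn. This leaves open whether strictness makes *learning* expensive, or only rules out *borrowing*.

We separate the two effects by comparing with a clairvoyant that knows the whole input but may not borrow. Learning then costs nothing when prices are announced, and a polylogarithmic amount when they are not.

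### 1.1 Prior Work

Feng, Padmanabhan and Wang [2] obtain $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ violation. They remove the violation when the mean surplus $\beta$ per slot is a positive constant. Aggarwal, Fikioris and Zhao [3] treat non-truthful auctions. They also show that sample-path feasibility costs order $\sqrt{T/\beta}$ against the ex-ante optimum. Lucier et al. [4] satisfy the constraint on every prefix, with $\tilde O(T^{7/8})$ regret against fixed multipliers. Recent work without Slater's condition allows $\tilde O(\sqrt T)$ violation [5].

Besides its lower bounds, [1] gives an $O(\sqrt{T\log T})$ upper bound for second-price auctions with a constant value, under two assumptions on the drift. We know of no earlier bidder that is strictly feasible and has sublinear regret, uniformly over distributions, against a hindsight benchmark.

### 1.2 Related Problems

**Knapsack with replenishment.** Our benchmark is the fractional form of the "anytime" hindsight optimum of Ao et al. [6] and Chen et al. [7]. Their policies keep the balance non-negative on every path. They achieve $\tilde O(\sqrt T)$ regret with distribution-dependent constants, and polylogarithmic regret for certain discrete or non-degenerate inputs. Both papers prove $\Omega(\sqrt T)$ lower bounds, even for known distributions. Costs are visible before the decision in these models.

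**Re-solving on a prefix.** Following the offline optimum of the requests seen so far is the rule of Kesselheim et al. [8]. A similar use of exchangeability gives exact guarantees in expectation in conformal risk control [9]. Our first algorithm is this rule, expressed as a bid. What is new is the identification of its value.

**Fluctuation theory.** That identification rests on the Kac–Spitzer formula for the maximum of a random walk [10, 11]. Related identities describe concave majorants [12] and isotonic regression [13]. We also use the cyclic-shift argument behind Sparre Andersen's uniform law [14].

**Censored data.** Our second algorithm reweights observed prices in the manner of the Nelson–Aalen estimator [15]. Survival estimators were used for budgeted bidding in [16]. Random time stamps are a standard device in secretary problems.

### 1.3 Our Contributions

- We give an **exact formula** for the expected value of the debt-free clairvoyant (Theorem 3).
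- When prices are announced after each auction, we give an algorithm that satisfies the ROSC and has **regret exactly zero** against this clairvoyant (Theorem 4).
- Our **main result** uses the feedback model of [1], where a lost auction does not reveal its price. We give an algorithm that satisfies the ROSC and has **regret $O(\log^6T)$ for every distribution** (Theorem 5). Up to this additive term, it earns as much on every distribution as any algorithm that is feasible on all sample paths.
- We show that no algorithm feasible on all sample paths has even a sublinear guarantee of this kind (Proposition 2).

## 2. Problem Formulation

There are $T\ge2$ slots. Slot $k$ has a value $v_k$ and a price $\theta_k$. The pairs $(v_k,\theta_k)\in[0,1]^2$ are i.i.d. with an unknown law $\mathcal D$, which may depend on $T$. The bidder sees $v_k$ and bids. If the bid reaches $\theta_k$, it gains $v_k$ and pays $\theta_k$. These are the threshold auctions of [1].

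Under **win-only feedback**, $\theta_k$ is seen only if slot $k$ is won. Under **full feedback**, it is always seen after the bid.

Let $\chi_k$ indicate a win. For an algorithm $\mathcal A$, put
$$V_{\mathcal A}(T)=\mathbb E\sum_{k\le T}v_k\chi_k,\qquad \mathrm{CCV}(n)=\sum_{k\le n}(\theta_k-v_k)\chi_k .$$
The algorithm **satisfies the ROSC** if $\mathbb E\,\mathrm{CCV}(T)\le0$ for every $\mathcal D$. It is **debt-free** if $\mathrm{CCV}(n)\le0$ for all $n$, almost surely. An algorithm with $\mathrm{CCV}(T)\le0$ on every input sequence is debt-free, because all remaining slots might be worthless.

**Definition 1.** The value of the *debt-free clairvoyant* is
$$P_T=\max\Big\{\sum_{k\le T}v_kx_k:\ x\in[0,1]^T,\ \sum_{k\le n}(\theta_k-v_k)x_k\le0\ \text{ for all }n\le T\Big\}.$$
The regret of $\mathcal A$ is $\mathcal R_{\mathcal A}(T)=\mathbb EP_T-V_{\mathcal A}(T)$. We write $H_n$ for the optimum of the same program on the first $n$ slots when only its last constraint is kept.

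Call a slot *free* if $\theta\le v$; it has surplus $u=v-\theta$. Call it *costly* if $\theta>v>0$; it has cost $c=\theta-v$ and ratio $\zeta=c/v$. Note that $c\le\zeta$. Other slots are never bought. We set $u=0$ for slots that are not free and $c=0$ for slots that are not costly.

The optima above and our algorithms win all free slots. Define
$$U_n=\sum_{k\le n}u_k,\qquad C_n(z)=\sum_{k\le n:\ \zeta_k\le z}c_k .$$
Since $v=c/\zeta=c\int_\zeta^\infty z^{-2}dz$, every $x\in[0,1]^T$ satisfies
$$\sum_{k\text{ costly}}v_kx_k=\int_0^\infty\Big(\sum_{k:\ \zeta_k\le z}c_kx_k\Big)\frac{dz}{z^2}.\tag{1}$$
We call the inner sum the *spend on layer $z$*.

Our algorithms give each slot an independent label $\ell$ and coin $\xi$, both uniform on $(0,1]$. The *key* of a costly slot is $(\zeta,\ell)$, ordered lexicographically.

**Remark 1 (ties).** We let the bidder choose whether a price exactly equal to its bid wins. It can then win any interval of prices that starts at $0$.

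This convention can be dropped at an arbitrarily small loss. Round each ratio up to an integer power of $1+\epsilon$. The acceptance probabilities below become left-continuous in the price, so the intervals are closed. The proofs apply with $c/\zeta$ as the value of a costly slot, and the regret grows by at most $\epsilon T$.

## 3. WarmUp

**Example.** Let $v=1/2$. Let $\theta=0$ with probability $1/T$, and $\theta=\frac12+\frac1{2T}$ otherwise. Winning every slot satisfies the constraint in expectation for this law. But an algorithm that satisfies the ROSC must also be safe when free slots never occur. So it cannot win anything before the first free slot, and it misses $\Omega(T)$ slots on average.

The debt-free clairvoyant misses those slots too, so this loss is caused by the ban on borrowing. One might then hope that a good debt-free algorithm can keep up with $P_T$. It cannot.

**Proposition 2.** *There are laws $\mathcal D_T$, with $v\equiv1/2$, on which every debt-free online algorithm has $\mathcal R_{\mathcal A}(T)=\Omega(T)$. This holds even if the algorithm knows $\mathcal D_T$ and sees each price before bidding.*

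The proof is in Appendix D. The clairvoyant knows whether to save or to spend, while an online algorithm has to guess. We show next that a constraint in expectation lets these errors cancel.

## 4. An Exact Formula for the Debt-Free Clairvoyant

We use the Kac–Spitzer formula [10, Theorem 4.1], [11]. If $Z_n$ are the partial sums of integrable exchangeable random variables and $Z_0=0$, then
$$\mathbb E\max_{0\le n\le T}Z_n=\sum_{n=1}^T\frac{\mathbb EZ_n^+}{n}.\tag{2}$$

**Theorem 3.** *For every exchangeable input,*
$$\mathbb EP_T=\sum_{n=1}^T\frac{\mathbb EH_n}{n}=\mathbb E\sum_{k\text{ free}}v_k+\int_0^\infty\sum_{n=1}^T\frac{\mathbb E\min\{C_n(z),U_n\}}{n}\,\frac{dz}{z^2}.\tag{3}$$

**Proof.** A debt-free solution spends at most $U_n+C_T(z)-C_n(z)$ on layer $z$, for each $0\le n\le T$.

Take the costly slots in order of ratio, and raise each $x_k$ as far as the constraints allow. Once layer $z$ has been processed, let $n$ be the last tight constraint, with $n=0$ if there is none. All slots of the layer after $n$ are fully bought, so the bound for this $n$ is attained.

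Thus one solution is optimal on all layers at once. Its spend on layer $z$ is
$$C_T(z)-\max_{0\le n\le T}\big(C_n(z)-U_n\big).$$
By (2), and since $\mathbb EC_T(z)=\sum_n\mathbb EC_n(z)/n$, the mean of this spend is $\sum_n\mathbb E\min\{C_n(z),U_n\}/n$. By (1), $\mathbb EP_T$ equals the last expression in (3).

The greedy solution for $H_n$ spends $\min\{C_n(z),U_n\}$ on layer $z$. Applying (1) again gives the middle expression. ∎

## 5. Algorithm with Zero Regret under Full Feedback

**Algorithm $\mathcal A_f$.** In slot $k$, consider each possible price $\theta>v_k$. Let $G(\theta)$ be the total cost of all earlier costly slots, won or lost, whose keys are below the key that slot $k$ would have at that price. Put
$$x(\theta)=\min\Big\{1,\ \frac{(U_{k-1}-G(\theta))^+}{\theta-v_k}\Big\}.$$
Bid so as to win exactly when $\theta_k\le v_k$ or $\xi_k\le x(\theta_k)$. This is possible because $x$ is non-increasing. If $v_k=0$, bid $0$.

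**Theorem 4.** *For every exchangeable input and every $T$, algorithm $\mathcal A_f$ has $\mathbb E\,\mathrm{CCV}(T)\le0$ and $\mathcal R_{\mathcal A_f}(T)=0$.*

**Proof.** Let $x^{(k)}$ be the greedy optimum for $H_k$, with ties broken by the labels. Given the first $k$ slots and their labels, $\mathcal A_f$ wins slot $k$ with probability $x^{(k)}_k$.

Permuting the labelled slots permutes $x^{(k)}$ in the same way. By exchangeability,
$$\mathbb E[v_k\chi_k]=\frac{\mathbb EH_k}{k},\qquad \mathbb E[(\theta_k-v_k)\chi_k]=\frac1k\,\mathbb E\sum_{j\le k}(\theta_j-v_j)x^{(k)}_j\le0 .$$
Sum over $k$ and apply Theorem 3. ∎

## 6. Algorithm with Regret $O(\log^6T)$ under Win-Only Feedback

In effect, $\mathcal A_f$ gives time $t$ an income equal to the surplus so far divided by $t$. It then deducts $c/t$ for every earlier costly slot, lowest key first.

Now the costs of lost slots are unknown. We deduct only for won slots, and replace $t$ by the length of time for which such a slot would have been won.

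Put $\delta=T^{-2}$ and $\gamma=T/(T+1)$. For a bounded measurable $\sigma\ge0$ on $(0,1]$ and a cost $c>0$, define the *acceptance probability* $a$ and the *exposure* $n$ by
$$a(t)=\min\Big\{1,\frac{\sigma(t)\,n(t)}{c}\Big\},\qquad n(t)=\delta+\int_0^ta(s)\,ds.\tag{4}$$
Picard iteration shows that (4) has a unique solution, and that $a$ and $n$ are monotone in the function $\sigma/c$.

**Algorithm $\mathcal A_w$.** Draw $T$ uniform points of $(0,1)$ and sort them. They are the *time stamps* $\tau$ of the successive slots. Let $U(t)$ be the surplus of the slots stamped before $t$. All free slots are won. The costly slots that are won are specified by the following recursion.

1. Set $\sigma_0(t)=\gamma U(t)/t$. Number the costly slots $i=1,2,\dots$ by increasing key.
2. Let $(a_i,n_i)$ solve (4) for $(\sigma_{i-1},c_i)$.
3. Set $\chi_i=\mathbf 1\{\xi_i\le a_i(\tau_i)\}$.
4. Set $\sigma_i(t)=\sigma_{i-1}(t)-\chi_i\,\mathbf 1\{\tau_i<t\}\,c_ia_i(t)/n_i(t)$.

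Since $c_ia_i/n_i=\min\{c_i/n_i,\sigma_{i-1}\}$, every $\sigma_i$ is non-negative.

**The recursion can be run online.** A lost slot changes none of the functions $\sigma$. Their values on $(0,t]$ depend only on slots stamped before $t$. So, from its past wins alone, the bidder can compute the acceptance probability that the current slot would have at each price $\theta>v$.

A higher price raises the cost and the key, and therefore lowers $\sigma/c$. The acceptance probability is thus non-increasing in $\theta$. The prices to be won form an interval starting at $0$, and the bidder bids its endpoint.

**Theorem 5.** *Algorithm $\mathcal A_w$ uses win-only feedback and satisfies the ROSC. There is an absolute constant $\kappa$ such that, for every $\mathcal D$ and every $T\ge2$,*
$$\mathcal R_{\mathcal A_w}(T)\le\kappa\ln^6T .$$
*Moreover, its realized violation satisfies $\mathbb E\,\mathrm{CCV}(T)^+\le2\sqrt T$.*

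The proof is in Appendices A–C. It has three parts.

(i) Whether a slot is won depends on other slots only if they have lower keys. The reweighting error is therefore a martingale *in the order of keys*, even though the censoring is adaptive in time. This gives exact feasibility and removes the first-order effect of the error on value.

(ii) On a given layer, the error matters only when surplus and cost nearly balance. Its variance is large only if much data is missing, which requires an earlier deep deficit. A random walk with bounded downward steps rarely returns close to zero after a deep deficit. These two effects cancel up to logarithms.

(iii) Data can also be missing because of earlier errors. We bound that contribution by half of the quantity being estimated, which closes the argument.

## 7. Consequences for the Other Benchmarks

Let $\beta=\mathbb Eu$ and $\bar C(z)=\mathbb EC_1(z)$. Let $\mathsf{OPT}$ be the best expected value of a bidder that sees the whole input and needs only $\mathbb E\,\mathrm{CCV}(T)\le0$ under the true law. This is at least as large as both benchmarks of [1].

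**Corollary 6.** *Algorithm $\mathcal A_f$ has the following guarantees. So does $\mathcal A_w$, up to an additive $\kappa\ln^6T$.*

*(a) If $\beta>0$, its value is at least $\mathsf{OPT}-4\sqrt{T/\beta}$.*

*(b) If $\mathcal D$ is fixed, has finite support, and $\bar C(z)\ne\beta$ for all $z>0$, its value is at least $\mathsf{OPT}-O_{\mathcal D}(1)$.*

*(c) For every $\mathcal D$, its value is at least $\frac12\mathbb EH_T$.*

The proof is in Appendix E. Neither algorithm needs to know $\beta$. For fixed $\beta$, part (a) improves the $O(\sqrt{T\log T})$ bound of [1] to $O(\sqrt T)$, allows arbitrary values, and needs neither drift assumption. The algorithm of [1] is debt-free, whereas ours satisfy the ROSC as that paper defines it.

## 8. Conclusions

Under a strict ROSC, ignorance of the distribution and of the future costs nothing relative to a clairvoyant that cannot borrow. Not seeing the prices of lost auctions adds at most $O(\log^6T)$. Enforcing the constraint on every sample path can cost $\Omega(T)$.

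We have not optimized the exponent $6$, and we do not know the exact order of the regret under win-only feedback. Our results are for threshold auctions. General allocation functions and an additional budget constraint remain open.

## References

[1] R. Vaze, A. Sinha. Online bidding algorithms with strict return on spend (ROS) constraint. arXiv:2502.05599.

[2] Z. Feng, S. Padmanabhan, D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. arXiv:2208.13713.

[3] G. Aggarwal, G. Fikioris, M. Zhao. No-regret algorithms in non-truthful auctions with budget and ROI constraints. arXiv:2404.09832.

[4] B. Lucier, S. Pattathil, A. Slivkins, M. Zhang. Autobidders with budget and ROI constraints: efficiency, regret, and pacing dynamics. arXiv:2301.13306.

[5] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.

[6] R. Ao, H. Chen, D. Simchi-Levi, F. Zhu. Bayesian online multiple testing: a resource allocation approach. arXiv:2402.11425.

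[7] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, Z. Ye. Online linear programming with replenishment. arXiv:2601.14629.

[8] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. STOC 2014.

[9] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. arXiv:2208.02814.

[10] M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. Duke Math. J. 21, 1954.

[11] F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc. 82, 1956.

[12] J. Abramson, J. Pitman. Concave majorants of random walks and related Poisson processes. arXiv:1011.3262.

[13] J. Soloff, A. Guntuboyina, J. Pitman. Distribution-free properties of isotonic regression. arXiv:1812.04249.

[14] E. Sparre Andersen. On the fluctuations of sums of random variables. Math. Scand. 1, 1953.

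[15] O. Aalen. Nonparametric inference for a family of counting processes. Ann. Statist. 6, 1978.

[16] K. Amin, M. Kearns, P. Key, A. Schwaighofer. Budget optimization for sponsored search: censored learning in MDPs. UAI 2012.

## Appendix A. Proof of Theorem 5

Put $L=16\ln T$. We write $|\cdot|$ for Lebesgue measure and $y^-=\max\{-y,0\}$. All $O(\cdot)$ constants in Appendices A–C are absolute.

We may generate the input by giving $T$ i.i.d. slots independent uniform stamps and presenting them in stamp order. Reveal first all values, prices and labels, and the stamps of the slots that are not costly. Then reveal $(\tau_i,\xi_i)$ in key order.

The functions $a_i,n_i$ are determined before $(\tau_i,\xi_i)$ is revealed, and at that point this pair is still uniform. Let $\mathbb E_i$ denote conditional expectation at that point.

Every solution of (4) satisfies
$$\int_0^1\frac{a(t)}{n(t)}\,dt=\ln\frac{n(1)}\delta\le L.\tag{5}$$

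### A.1 The constraint

Let
$$R_i=\int_0^1(\sigma_{i-1}-\sigma_i)\,dt=\chi_ic_i\ln\frac{n_i(1)}{n_i(\tau_i)} .$$
We have $\mathbb E_i[\chi_i\mathbf 1\{\tau_i<t\}]=n_i(t)-\delta$ and $c_ia_i/n_i\le\sigma_0$. Hence
$$\mathbb E_iR_i=c_i\int a_i-\delta\int\frac{c_ia_i}{n_i}\ \ge\ c_i\,\mathbb E_i\chi_i-\delta\int\sigma_0 .$$
Also $\sum_iR_i\le\int\sigma_0$, and $(1+T\delta)\int\sigma_0=\sum_ku_k\ln(1/\tau_k)$. Since $\mathrm{CCV}(T)=\sum_ic_i\chi_i-U_T$, we obtain
$$\mathrm{CCV}(T)\le\sum_ic_i(\chi_i-\mathbb E_i\chi_i)+\sum_i(\mathbb E_iR_i-R_i)+\sum_ku_k\Big(\ln\frac1{\tau_k}-1\Big).$$
All three sums have mean zero, so the ROSC holds.

Their variances are at most $T/4$, $4T$ and $T$. For the second sum this follows from
$$\mathbb E_iR_i^2\le\int_0^{n_i(1)}\ln^2\frac{n_i(1)}y\,dy=2n_i(1)\le4 .$$
The positive part of a centred variable has mean at most half its standard deviation. Thus $\mathbb E\,\mathrm{CCV}(T)^+\le2\sqrt T$.

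### A.2 The error martingale

Fix a layer $z>0$. A *segment* is a deterministic, downward closed set $\Lambda$ of keys, all with ratio at most $z$. We write $i\in\Lambda$ when the key of slot $i$ lies in $\Lambda$; then $c_i\le z$.

Let $\sigma_\Lambda$ be the function $\sigma_i$ after all slots of $\Lambda$ have been processed. Let
$$F_\Lambda=\{t:\ a_i(t)<1\text{ for some }i\in\Lambda\}.$$

**Lemma 7.** $\int_{F_\Lambda}\sigma_\Lambda\,dt\le zL$.

**Proof.** Let $(\bar a,\bar n)$ solve (4) for $(\sigma_\Lambda,z)$. For $i\in\Lambda$ we have $\sigma_{i-1}/c_i\ge\sigma_\Lambda/z$, so $a_i\ge\bar a$. On $F_\Lambda$ we therefore have $\bar a<1$, which means $\sigma_\Lambda=z\bar a/\bar n$. Apply (5). ∎

Put $\mu_i(t)=\int_0^t(1-a_i)$ and $\pi_i(t)=(n_i(t)-\delta)/t=1-\mu_i(t)/t$. In the next two displays, sums run over $i\in\Lambda$ with $\tau_i<t$. Define
$$C_\Lambda(t)=\sum c_i,\qquad Y_\Lambda(t)=\sigma_0(t)-\frac{C_\Lambda(t)}t,\qquad m_\Lambda(t)=\frac1t\sum c_ia_i(t),$$
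$$e_\Lambda(t)=\sum\frac{c_ia_i(t)}{n_i(t)}\big(\pi_i(t)-\chi_i\big),\qquad Q_\Lambda(t)=\frac z{t^2}\sum c_i\,\frac{a_i(t)}{n_i(t)}\,\mu_i(t).$$
Here $Y_\Lambda$ is the balance that full feedback would show, and $e_\Lambda$ is the reweighting error.

Clearly $|e_\Lambda|\le Tz/\delta=zT^3$. Since $\pi_i/n_i\le1/t$, step 4 of the algorithm gives
$$\sigma_\Lambda\ \ge\ \sigma_0+e_\Lambda-m_\Lambda\ \ge\ Y_\Lambda+e_\Lambda.\tag{6}$$
Since $\mathbb E_i\chi_i=\int a_i$ and $\mathbb E_i\mathbf 1\{\tau_i<t\}=t$,
$$\mathbb E\sum_{i\in\Lambda}c_i\chi_i=\mathbb E\int_0^1m_\Lambda\,dt.\tag{7}$$

For fixed $t$, let $\mathcal G_t$ be generated by all values, prices and labels, together with the set of slots stamped before $t$. Both $U(t)$ and $Y_\Lambda(t)$ are $\mathcal G_t$-measurable.

Condition on $\mathcal G_t$ and reveal the remaining randomness in the order above. A slot $i$ with $\tau_i<t$ is then won with conditional probability $\pi_i(t)$. So $e_\Lambda(t)$ is the final value of a martingale started at $0$. Its predictable quadratic variation is
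$$\sum(c_ia_i/n_i)^2\,\pi_i(1-\pi_i)\le Q_\Lambda(t).$$
Stop the martingale just before this variation exceeds $w^2$, and apply Chebyshev's inequality. For every $w>0$ we get
$$\mathbb E[e_\Lambda(t)\mid\mathcal G_t]=0,\qquad \mathbb P\big(|e_\Lambda(t)|\ge w\mid\mathcal G_t\big)\le2\,\mathbb E\big[\min\{1,Q_\Lambda(t)/w^2\}\mid\mathcal G_t\big].\tag{8}$$

### A.3 The regret

Layer $z$ is delicate only while the surplus is comparable to $z$. Let
$$\Gamma=\{t\in(0,1]:\ z/T\le U(t)\le zT^5\}.$$
Let $\mathcal E_z$ be the event that one of the running maxima $\max_{k\le n}u_k$, taken in arrival order, lies in $[z/T^2,zT^5]$. Put $p=p(z)=\mathbb P(\mathcal E_z)$. Outside $\mathcal E_z$, the set $\Gamma$ is empty.

The expected number of distinct running maxima is at most $1+\ln T$. Each of them triggers $\mathcal E_z$ on a set of $z$ whose $dz/z$ measure is at most $7\ln T$. Hence
$$\int_0^\infty p(z)\,\frac{dz}z\le7\ln T\,(1+\ln T).\tag{9}$$

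The key estimate is the following.

**Lemma 8.** *Let*
$$\Psi=\sup_\Lambda\ \mathbb E\int_\Gamma|e_\Lambda|\,\mathbf 1\{|Y_\Lambda|\le2|e_\Lambda|\}\,dt,$$
*where the supremum is over segments. Then $\Psi=O(zL^4p)$.*

To deduce the theorem, take $\Lambda=\{\zeta\le z\}$ and drop the subscript. Put $m^*(t)=\min\{C(t)/t,\sigma_0(t)\}$. We compare $m$ with $m^*$ in three cases.

*Case $U(t)>zT^5$.* The deductions total at most $zT^3$, so $\sigma(t)\ge\gamma zT^5-zT^3\ge z/\delta$. Thus $a_i(t)=1$ for all $i\in\Lambda$, and $m=C/t\ge m^*$.

*Case $U(t)<z/T$.* Here we use $m\ge0\ge m^*-U(t)/t$.

*Case $t\in\Gamma$.* Outside $F$ we have $m=C/t$. On $F$, inequality (6) gives $m\ge\sigma_0+e-\sigma$. Therefore
$$m\ \ge\ \frac Ct-(Y+e)^--\sigma\mathbf 1_F\ \ge\ m^*+e\,\mathbf 1\{Y<0\}-|e|\,\mathbf 1\{|Y|\le|e|\}-\sigma\mathbf 1_F .$$
By (8), the variable $e(t)\mathbf 1\{Y(t)<0,\ t\in\Gamma\}$ has mean zero.

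Combining the cases with (7) and Lemmas 7 and 8, the expected spend on layer $z$ is at least
$$\mathbb E\int_0^1m^*dt-\mathbb E\int_0^1\frac{U(t)}t\mathbf 1\{TU(t)<z\}\,dt-O(zL^4p(z)).\tag{10}$$

We integrate (10) against $dz/z^2$. The last term contributes $O(L^6)$, by (9). The middle term contributes
$$\int_0^1\frac{\mathbb P(U(t)>0)}{Tt}\,dt\le1 .$$
For the first term, use $\int_0^1\binom Tnt^{n-1}(1-t)^{T-n}dt=1/n$ to get
$$\mathbb E\int_0^1m^*dt\ \ge\ \gamma\sum_{n=1}^T\frac{\mathbb E\min\{C_n(z),U_n\}}n .$$
By (1) and (3),
$$V_{\mathcal A_w}(T)\ge\gamma\,\mathbb EP_T-1-O(L^6).$$
Since $(1-\gamma)P_T\le1$, the theorem follows. ∎

## Appendix B. Proof of Lemma 8

Note that $\Psi\le zT^3$ is finite. Fix a segment $\Lambda$ and write $Y,e,Q$ for its processes. Put
$$S(t)=tY(t),\qquad W(t)=\sup_{s\le t}S(s)^- .$$

Let $w$ range over the numbers $z2^r\le zT^3$ with integer $r\ge0$. There are at most $L$ of them. For each $w$, define
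$$B_w=\{t\in\Gamma:\ |Y(t)|\le4w\},\qquad q(t)=|\{s\le t:\ Y(s)\ge-4w\}| .$$
Split according to whether $|e|<z$ or $w\le|e|<2w$, and apply (8). This gives
$$\mathbb E\int_\Gamma|e|\,\mathbf 1\{|Y|\le2|e|\}\,dt\le zp+2\sum_w\mathbb EJ_w,\qquad J_w:=w\int_{B_w}\min\{1,Q/w^2\}\,dt.\tag{11}$$

We need one estimate that concerns only the input. It is proved in Appendix C.

**Lemma 9.**
$$\mathbb E\int_{B_w\cap[z/w,1]}\frac{wt+W(t)}{t\,\max\{q(t),z/w\}}\,dt\le320\,wL^2p .$$

**Step 1: smaller segments.** Let $M=T\,\mathbb E[c\,\mathbf 1\{\text{key}\in\Lambda\}]\le Tz$. Let $X$ range over the numbers $z2^r$ with integer $r\ge0$.

The labels make the law of the key non-atomic. So for $X\le M$ there is a segment $\Lambda_X\subset\Lambda$ with
$$T\,\mathbb E\big[c\,\mathbf 1\{\text{key}\in\Lambda\setminus\Lambda_X\}\big]=X .$$
For $X>M$ put $\Lambda_X=\emptyset$. These segments decrease as $X$ grows.

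Let $D_X(s)=C_\Lambda(s)-C_{\Lambda_X}(s)$, whose mean is $s\min\{X,M\}$. Let $\mathcal C$ be the event that, for all $s\in(0,1]$,
$$D_X(s)\le2sX+zL\ \text{ for all }X,\qquad D_X(s)\ge sX/2-zL\ \text{ for all }X\le M.\tag{12}$$

By the Chernoff bound, a sum of independent $[0,z]$-valued variables with mean $d$ lies in $[d/2-8z\ln T,\ 2d+8z\ln T]$ with probability at least $1-2T^{-8}$. Apply this with one slot left out, at $s=1/T,2/T,\dots,1$, to each of the at most $2T$ distinct functions $D_X$. Restoring that slot and interpolating in $s$ changes the bounds by at most $3z$.

So $\mathcal C$ fails with probability at most $4T^{-6}$, even conditionally on any one slot. The event $\mathcal E_z$ requires some slot to have $u\in[z/T^2,zT^5]$, and each slot has this property with probability at most $p$. Thus
$$\mathbb P(\mathcal E_z\setminus\mathcal C)\le4T^{-5}p .$$
Since $\sum_wJ_w\le2zT^3\mathbf 1_{\mathcal E_z}$, the failure of $\mathcal C$ contributes $O(zp)$ to (11).

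**Step 2: times at which data are missed.** Define
$$N_X=\{s\in\Gamma\cap F_{\Lambda_X}:\ Y_{\Lambda_X}(s)\ge X/4\}.$$
These are times at which the algorithm holds back although the true balance is comfortable.

By Lemma 7, the part of $N_X$ where $\sigma_{\Lambda_X}\ge X/8$ has measure at most $8zL/X$. On the rest, (6) gives $e_{\Lambda_X}\le-Y_{\Lambda_X}/2\le-X/8$. Therefore
$$\mathbb E|N_X|\le8(zLp+\Psi)/X.\tag{13}$$

In the rest of this step, assume $\mathcal C$, $X\le M$ and $t\in\Gamma$. We claim that
$$s\le t\ \text{ and }\ s\in F_{\Lambda_X}\setminus N_X\quad\Longrightarrow\quad sX/4\le zL+S(s)^-.\tag{14}$$
If $Y_{\Lambda_X}(s)<X/4$, the claim follows from $sY_{\Lambda_X}(s)=S(s)+D_X(s)$ and (12). Otherwise $s\notin\Gamma$. As $U(s)\le U(t)\le zT^5$, this forces $U(s)<z/T$, and then $sX/4\le U(s)<z$.

It follows from (14) that
$$\mu_i(t)\le|N_X|+\frac{4(zL+W(t))}X\qquad\text{for }i\in\Lambda_X.\tag{15}$$

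Let $K$ be the power of two in $[512L,1024L)$, and take $X=Kw$. If $Y(s)\ge-4w$, then $S(s)^-\le sX/8$, so the conclusion of (14) forces $s\le8zL/X\le z/w$. Hence
$$n_i(t)\ge q(t)-|N_{Kw}|-z/w\qquad\text{for }i\in\Lambda_{Kw}.\tag{16}$$
If $Kw>M$, then (16) is vacuous and $N_{Kw}$ is empty.

**Step 3: bounding $J_w$ on $\mathcal C\cap\mathcal E_z$.** Put $t_w=512zL^3/w$. Discard the times $t\in B_w$ with
$$t<t_w\qquad\text{or}\qquad q(t)\le2|N_{Kw}|+2z/w .$$
The function $q$ grows at unit rate on $B_w$. So the discarded times contribute at most
$$512zL^3+2z+2w|N_{Kw}|\tag{17}$$
to $J_w$.

The other times contribute at most $w^{-1}\int Q$. At these times $q(t)>z/w$, and (16) gives $n_i(t)\ge q(t)/2$ for $i\in\Lambda_{Kw}$. We may assume $t_w\le1$.

For $X\ge w$ and $s\ge t_w$, inequality (12) gives $D_X(s)\le3sX$. Extend $D_X$ as a constant beyond $s=1$. By (5), for $j=1,2$,
$$\sum_{i\in\Lambda\setminus\Lambda_X}c_i\int_{t_w}^1\mathbf 1\{\tau_i<t\}\frac{a_i}{n_i}\frac{dt}{t^j}\ \le\ L\sum_{i\in\Lambda\setminus\Lambda_X}\frac{c_i}{\max\{\tau_i,t_w\}^j}\ =\ jL\int_{t_w}^\infty\frac{D_X(s)}{s^{j+1}}\,ds.\tag{18}$$
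Since $t_w\ge T^{-3}$, the right side is at most $3XL^2$ for $j=1$. It is at most $6XL/t_w$ for $j=2$.

We now split the sum that defines $Q$. For the slots in $\Lambda\setminus\Lambda_{Kw}$, use $\mu_i(t)\le t$ and (18) with $j=1$. They contribute at most
$$3KzL^2\tag{19}$$
to $w^{-1}\int Q$.

The remaining slots fall into at most $L$ classes $\Lambda_X\setminus\Lambda_{2X}$ with $Kw\le X\le M$. In each class we bound $\mu_i$ by (15).

For the term $|N_X|$, use (18) with $j=2$ and $2X$ in place of $X$. The contribution of the class is at most
$$\frac zw\,|N_X|\,\frac{12XL}{t_w}=\frac{12X|N_X|}{512L^2}.\tag{20}$$

For the other term of (15), use $a_i/n_i\le2/q(t)$, $D_{2X}(t)\le6tX$ and $zL\le wt$. All classes together contribute at most
$$\frac{48zL}w\int_{B_w\cap[z/w,1]}\frac{wt+W(t)}{t\,\max\{q(t),z/w\}}\,dt.\tag{21}$$

**Step 4: closing the bound.** Take expectations in (17) and (19)–(21), using (13) and Lemma 9. Since $J_w=0$ outside $\mathcal E_z$,
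$$\mathbb E[J_w\mathbf 1_{\mathcal C}]\le O(zL^3p)+\Big(\frac{16}K+\frac{96}{512L}\Big)\Psi\le O(zL^3p)+\frac\Psi{4L}.$$
There are at most $L$ values of $w$. So the right side of (11) is at most $O(zL^4p)+\Psi/2$. This holds for every segment $\Lambda$, and $\Psi$ is finite. Hence $\Psi=O(zL^4p)$. ∎

## Appendix C. Proof of Lemma 9

**Step 1: removing $q$.** Fix $t\in[z/w,1]$ and condition on $\mathcal G_t$, with $t\in B_w$. The stamps in $(0,t)$ are independent and uniform.

Consider the bridge $b(s)=S(s)-sY(t)$ on $(0,t]$, and its range $\rho=\sup b-\inf b$. Since $|Y(t)|\le4w$,
$$q(t)\ge q^\circ:=|\{s:b(s)\ge0\}|,\qquad W(t)\le\rho+4wt,\qquad -\inf b\le W(t)+4wt.$$

Shift all these stamps by $-r$ modulo $t$, with $r$ independent and uniform on $(0,t)$. This preserves their law and leaves $\rho$ unchanged. It turns $q^\circ$ into $|\{s:b(s)\ge b(r)\}|$. Over the choice of $r$, this is at most $y$ with probability at most $y/t$.

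So the average of $1/\max\{q^\circ,z/w\}$ over $r$ is at most $(1+\ln(wt/z))/t\le L/t$.

Reflecting the stamps in $t/2$ also preserves their law, and it exchanges $\sup b$ with $-\inf b$. Thus
$$\mathbb E[\rho\mid\mathcal G_t]\le2\,\mathbb E[W(t)\mid\mathcal G_t]+8wt .$$
The expectation in the lemma is therefore at most
$$L\,\mathbb E\int_{B_w\cap[z/w,1]}\big(13wt+2W(t)\big)\frac{dt}{t^2}.\tag{22}$$

**Step 2: returns after a deficit.** We claim that, for $t_0\le1$ and $h\ge z$,
$$\mathbb E\int_0^{t_0}\mathbf 1\{|S(t)|\le h\}\Big\lfloor\frac{W(t)}{4h}\Big\rfloor dt\le t_0\,p.\tag{23}$$

Let $S_k$ and $W_k$ be the values of $S$ and $W$ after $k$ arrivals. Then $(S_k)$ is a random walk with i.i.d. steps that are at least $-z$. It is independent of the sorted stamps.

The expected time in $(0,t_0)$ with exactly $k$ arrivals is
$$\lambda_k=\frac{\mathbb P(\mathrm{Bin}(T+1,t_0)>k)}{T+1}.$$
These weights are non-increasing in $k$ and sum to $t_0$.

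Let $\nu_j$ be the first $k$ with $S_k\le-4jh$. Only the indices $1\le j\le Tz/(4h)$ can occur. At time $\nu_j$ the walk is at least $-(4j+1)h$. So if $\nu_j\le k$ and $|S_k|\le h$, then
$$S_k-S_{\nu_j}\in I_j:=[(4j-1)h,\ (4j+2)h].$$
By the strong Markov property and the monotonicity of the weights,
$$\sum_k\lambda_k\,\mathbb P(W_k\ge4jh,\ |S_k|\le h)\le\sum_k\lambda_k\,\mathbb P(S_k\in I_j).$$

Sum over $j$. The left sides add up to the left side of (23). The intervals $I_j$ are disjoint and lie in $[z,2Tz]$. Finally, $S_k\in[z,2Tz]$ implies $z\le U_k\le3Tz/\gamma\le zT^5$, and hence $\mathcal E_z$. This proves (23).

**Step 3: summing over time.** Cover $[z/w,1]$ by at most $L$ intervals $(t_0/2,t_0]$ with $z/w\le t_0\le1$. On each interval take $h=4wt_0\ge z$. For $t\in B_w$ in the interval,
$$|S(t)|\le h,\qquad 13wt+2W(t)\le12h+8h\Big\lfloor\frac{W(t)}{4h}\Big\rfloor .$$
Also $\mathbb P(t\in B_w)\le p$. By (23), the interval contributes at most $(4L/t_0^2)\cdot20ht_0p=320wLp$ to (22). ∎

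## Appendix D. Proof of Proposition 2

Let $v=1/2$. With probability $1/T$ a slot is a *windfall*, with $\theta=0$. Otherwise it is equally likely to be *cheap*, with cost $1/T$, or *dear*, with cost $2/T$. Put $\epsilon=1/100$ and let $T$ be large. We ignore rounding, which changes the counts by $O(1)$.

Each of the following events has probability bounded below by a positive constant.

- $E_0$: the first half has exactly one windfall, which is among its first $\epsilon T$ slots, and it has $T/4\pm\epsilon T$ cheap slots.
- $E_1$: the second half has no windfall and has $T/4\pm\epsilon T$ cheap slots.
- $E_2$: the first $\epsilon T$ slots of the second half contain at least two windfalls.

Let $d$ be the number of dear slots that the algorithm wins in the first half. Both $E_1$ and $E_2$ are independent of $(E_0,d)$. We count the costly slots won.

On $E_0\cap E_1$ the total surplus is $1/2$, so the algorithm wins at most $T/2-d$. The clairvoyant can win $T/2-3\epsilon T$ cheap slots. The gap is at least $d-3\epsilon T$.

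On $E_0\cap E_2$ the algorithm wins at most $T/4+\epsilon T+d$ in the first half. In that half the clairvoyant can afford $T/4-2\epsilon T$ cheap slots and $T/8$ dear ones. It can also afford all but $\epsilon T$ slots of the second half. The gap is at least $T/8-d-4\epsilon T$.

For every $d$, one of the two gaps is at least $T/16-4\epsilon T>T/50$. A debt-free algorithm never earns more than $P_T$ on any path. So its regret is $\Omega(T)$. ∎

## Appendix E. Proof of Corollary 6

By Theorems 4 and 5, it suffices to bound $\mathbb EP_T$ from below.

The expected spend of $\mathsf{OPT}$ on layer $z$ is at most $T\min\{\beta,\bar C(z)\}$. By (1) and (3),
$$\mathsf{OPT}-\mathbb EP_T\le\sum_{n=1}^T\frac1n\int_0^\infty\Delta_n(z)\frac{dz}{z^2},\qquad \Delta_n(z):=n\min\{\beta,\bar C(z)\}-\mathbb E\min\{U_n,C_n(z)\}.$$

(a) Since $\operatorname{Var}U_n\le n\beta$, we have $\mathbb E(n\beta-U_n)^+\le\frac12\sqrt{n\beta}$.

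For $z\le\beta$ we have $C_n(z)\le n\beta$, so
$$\Delta_n(z)=\mathbb E(C_n(z)-U_n)^+\le\mathbb E\Big[C_n(z)\Big(1-\frac{U_n}{n\beta}\Big)^+\Big].$$
Since $\int C_n(z)z^{-2}dz\le n$, this range contributes at most $\frac12\sqrt{n/\beta}$ to the integral.

For $z>\beta$, scale $C_n(z)$ down so that its mean is $n\min\{\beta,\bar C(z)\}$. The scaled variable has variance at most $nz\beta$. Thus
$$\Delta_n(z)\le\tfrac12\sqrt{n\beta}+\tfrac12\sqrt{nz\beta},$$
and this range contributes at most $\frac12\sqrt{n/\beta}+\sqrt n$.

The integral is therefore at most $2\sqrt{n/\beta}$. Summing with weights $1/n$ gives $4\sqrt{T/\beta}$.

(b) Only finitely many distinct walks $U_n-C_n(z)$ occur, and each has non-zero drift. By Hoeffding's inequality, $\Delta_n(z)$ decays exponentially in $n$, uniformly in $z$. It vanishes when $z$ is below the smallest ratio in the support. So the sum is bounded in $T$.

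(c) We may assume $U_T>0$, since otherwise $P_T=H_T$. Let $x$ be the greedy optimum for $H_T$. On the first $n$ slots, win all free slots and a fraction $x_kU_n/U_T$ of each costly slot $k$. This is feasible for $H_n$.

Given the unordered labelled input, a particular costly slot and a particular free slot both lie among the first $n$ with probability $\frac{n(n-1)}{T(T-1)}$. Hence
$$\mathbb EH_n\ge\frac{n(n-1)}{T(T-1)}\,\mathbb EH_T .$$
Now (3) gives $\mathbb EP_T\ge\frac12\mathbb EH_T$. ∎
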